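\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kl}[2]{\mathsf{KL}(#1\:\Vert\:#2)}
\makeatletter
\def\paragraph{\@startsection{paragraph}{4}{\parindent}{10pt}{-5pt}{\normalsize\bf}}
\makeatother

\title[A Sharp Time Horizon for Score-Based Transport Modeling]{A Sharp Time Horizon for Score-Based Transport Modeling with Linear Score Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

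\begin{document}

\begin{abstract}
Sequential score-based transport modeling solves a Fokker-Planck equation by moving $n$ samples along a deterministic flow whose score is refitted to those samples at every instant. With infinitely many samples the scheme is exact for all time. Here, we determine how long it remains accurate with finitely many, in a favorable setting: the score model is linear in its parameters and contains the true score, and both optimization and time integration are exact.
Under boundedness and moment assumptions, we show that the squared error of a bounded observable at time $T$ is $O((1+T)/n)$ for $T$ up to a small multiple of $n$. We then show that a horizon of order $n$ is the best possible in general.
At any smooth steady state on the torus, letting $n\to\infty$ and then $T\to\infty$, the KL error of the learned density grows at an explicit mean rate $\Gamma/n$. The constant $\Gamma$ is positive exactly when the model couples to the absolutely continuous spectrum of the steady probability flow.
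For a three-dimensional equation whose solution is the standard Gaussian, fitted with a Gaussian location model, we prove two-sided bounds for all $n\ge 2$ and $T$. The samples collapse onto a line, with transverse second moment of order $\min(1,\sqrt{n/T})$. If the model also fits the transverse variance, the collapse persists, while the learned score, the sample covariance, and the entropy production rate all remain asymptotically correct.
\end{abstract}

\maketitle

\section{Introduction}
The density of a diffusion process with drift $b_t$ and diffusion matrix $D_t$ obeys the Fokker-Planck equation
\begin{equation}
\tag{FPE}\label{eq:fpe}
\partial_t\rho_t^*=-\nabla\cdot(b_t\rho_t^*-D_t\nabla\rho_t^*),\qquad \rho^*_{t=0}=\rho_0 .
\end{equation}
This is also the continuity equation for the velocity $v_t^*=b_t-D_ts_t^*$, where $s_t^*=\nabla\log\rho_t^*$ is the score. An estimate of the score therefore gives a deterministic solver, and with it the density, the current, and the entropy. These quantities are of particular interest out of equilibrium, where the current never dies out and simulations are long.

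\paragraph{Learning from the samples being moved.}
The sequential score-based transport modeling (SBTM) of Boffi and Vanden-Eijnden~\cite{BV} starts from independent samples $X_0^1,\dots,X_0^n$ of $\rho_0$ and a class $\mathcal F_t$ of candidate scores. In continuous time it reads
\begin{equation}
\tag{SSBTM}\label{eq:ssbtm}
\begin{aligned}
\dot X_t^j&=v_t(X_t^j),\qquad v_t=b_t-D_ts_t,\\
s_t&=\operatorname*{argmin}_{s\in\mathcal F_t}\ \frac1n\sum_{j=1}^n\big(|s|^2_{D_t}+2\nabla\cdot(D_ts)\big)(X_t^j).
\end{aligned}
\end{equation}
Transporting $\rho_0$ by $v_t$ defines the \textit{learned density} $\rho_t$. If the sum is replaced by an expectation, then $\rho_t=\rho_t^*$ for all $t$ \cite[Proposition~3]{BV}.

\paragraph{The question of long times.}
One motivation for the sequential scheme in~\cite{BV} is that it can be run on time windows of any length. Its authors note that errors might build up, and report that they did not see this happen, even at a non-equilibrium steady state. A Gr\"onwall estimate of the sampling error reaches only times of order $\log n$. On the other hand, one might hope for accuracy at all times, since the fit keeps correcting the samples and~\eqref{eq:fpe} often forgets its past exponentially fast. We show that, for linear models containing the true score, the horizon that can be guaranteed is of order $n$.

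\paragraph{A cooling mechanism.}
The fit mistakes a sampling fluctuation of size $n^{-1/2}$ for a feature of the density, and the flow then removes it. If the current shears the samples past one another, a new fluctuation soon appears and is removed in turn. The stochastic dynamics would restore these fluctuations through its noise, but the deterministic flow does not. Each round costs an entropy of order $1/n$ per sample, and the losses add up. Particle accelerators use the same feedback on purpose, under the name of stochastic cooling~\cite{vdM}.

\subsection{Contributions}
All results concern~\eqref{eq:ssbtm} with a model that is linear in its parameters and contains the true score.
\begin{itemize}[leftmargin=.2in]
\item Under assumption~\eqref{eq:A} below, we prove that sample averages and the fitted score remain accurate for $T=o(n)$, whether or not the flow is chaotic (Proposition~\ref{prop:upper}).
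\item At a smooth steady state on the torus, we compute the leading term in $1/n$ of $\kl{\rho_T}{\rho^*}$ and its growth rate in $T$. We give a necessary and sufficient spectral condition for this rate to be positive. Once the condition holds, it holds for every larger model (Proposition~\ref{prop:rate}).
\item We give an example satisfying~\eqref{eq:A} in which the samples collapse when $T\gg n$, with matching upper and lower bounds on their spread and on the KL error (Proposition~\ref{prop:collapse}).
\item With one more parameter in the model, we show that the collapse goes undetected by the three quantitative diagnostics used in~\cite{BV} (Proposition~\ref{prop:silent}).
\end{itemize}

\subsection{Notation and assumptions}\label{sec:assumptions}
The domain $\Omega$ is $\R^d$ or the torus $\mathbb T^d$. All coefficients are smooth in $(t,x)$, the matrix $D_t$ is symmetric positive semi-definite, and $\rho_t^*$ is a smooth positive probability density. We write $|s|_D^2=s\cdot Ds$ and $\mu_t(\phi)=\frac1n\sum_j\phi(X_t^j)$. The model is
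\[
\mathcal F_t=\{s_t^*+f_t\theta:\theta\in\R^p\},
\]
where $f_t(x)\in\R^{d\times p}$ has smooth columns $f_1,\dots,f_p$. Placing the true score at $\theta=0$ is only a choice of coordinates for the analysis. Dropping the index $t$, set
\[
g=f^\T Df,\qquad h_a=\frac{\nabla\cdot(\rho^*Df_a)}{\rho^*},\qquad B_{ab}=-(Df_a)\cdot\nabla h_b .
\]
We assume that $\int g\rho^*$ is invertible, and choose the basis so that it equals $I$. The loss in~\eqref{eq:ssbtm} is $\theta^\T\mu_t(g)\theta+2\theta\cdot\mu_t(h)$ up to a constant, so that
\begin{equation}\label{eq:dyn}
\dot X_t^j=(v_t^*-D_tf_t\theta_t)(X_t^j),\qquad \theta_t=-G_t^{-1}\mu_t(h),\qquad G_t=\mu_t(g).
\end{equation}
For the general upper bound we assume that, for some $K$ and all $t,x,a,b,c$,
\begin{equation}\tag{A}\label{eq:A}
\begin{gathered}
|g_{ab}|+|B_{ab}|+|(Df_a)\cdot\nabla g_{bc}|\le K,\\
\int_\Omega\big(|h|^2+|v^*|^2+|Df|^2+|(\partial_t+v^*\cdot\nabla)g|^2\big)\rho_t^*\,dx\le K .
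\end{gathered}
\end{equation}
We let $\kappa$ be the supremum over $(t,x)$ of the trace norm of $B$. It plays the role of a parameter count. Finally, $x\asymp y$ means that $x/y$ lies between two positive absolute constants.

\section{Related work}
\paragraph{Probability flow solvers.}
Maoutsa, Reich, and Opper~\cite{MRO} introduced the dynamics~\eqref{eq:dyn} for linear models. They derived an identity for the instantaneous evolution of sample averages and left the error over time to future work. The KL bound of~\cite{BV} is stated in terms of a population loss. Lu, Wu, and Xiang~\cite{LWX} bound the trajectory error of a mean-field version in terms of an assumed uniform score error. Ilin, Sushko, and Hu~\cite{ISH} prove entropy decay for gradient drifts, assuming that the training loss stays close to the population loss. Here the feedback between the samples and the fit is the object of study. We know of no earlier determination of the time horizon for these solvers.

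\paragraph{Stein variational gradient descent.}
Banerjee, Balasubramanian, and Ghosal~\cite{BBG} analyze this sampler through the relative entropy of the joint law of all particles, whose derivative is a negative term plus a bounded self-interaction. Proposition~\ref{prop:upper} applies their idea, trajectory by trajectory, to a fitted score and a moving target. For Gaussian targets and bilinear kernels, the first two moments are accurate uniformly in time~\cite{BBK}. That setting has no steady current. Proposition~\ref{prop:silent} shows that, in the presence of one, correct moments can coexist with collapse.

\paragraph{Cooling, kinetic theory, and thermostats.}
That feedback on the mean cools $n$ oscillators in a time proportional to $n$ is classical in beam physics~\cite{vdM,Mohl}. Algebraic decay is also familiar for random Hamiltonians with a single decay channel~\cite{DHM}. We show that score matching produces such a feedback, and we prove non-asymptotic bounds for it. The fluctuation limit behind Proposition~\ref{prop:rate} is of the kind introduced by Braun and Hepp~\cite{BH}, and the rate involves a screening factor as in Lenard-Balescu theory~\cite{DSR}. Proposition~\ref{prop:silent} resembles the ``flying ice cube'' artifact of velocity rescaling in molecular dynamics~\cite{HTC}.

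\section{Accumulation of the sampling error}
\subsection{Accuracy up to times of order $n$}
The exact flow may separate nearby trajectories exponentially fast, so we compare distributions instead. Refitting compresses the joint law of all $n$ samples at a rate that does not grow with $n$. Every concentration bound for independent samples then carries over, at the price of a factor $e^{O(T)}$ in the failure probability.

\begin{proposition}[Accuracy]\label{prop:upper}
Assume~\eqref{eq:A}. There are $c,C>0$, depending only on $K$ and $p$, with the following property. Let $T\le cn$, let $\delta\in(0,1)$, and let $\phi:\Omega\to[-1,1]$ be measurable. With probability at least $1-3\delta-Ce^{-cn}$, the solution of~\eqref{eq:dyn} exists on $[0,T]$ with $G_t\succ I/2$, and both
\[
\Big|\mu_T(\phi)-\int_\Omega\phi\rho_T^*\,dx\Big|^2
\qquad\text{and}\qquad
\mathcal E_T=\int_0^T\mu_t\big(|s_t-s_t^*|_{D_t}^2\big)\,dt
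\]
are at most $\big(4\kappa T+2+2\log(1/\delta)\big)/n$.
\end{proposition}
The proof is in Appendix~\ref{app:upper}. The rest of the paper asks whether the dependence on $T$ reflects a real loss of accuracy.

\subsection{The growth rate at a steady state}
Let $\Omega=\mathbb T^d$, let $b,D,f$ be independent of time, and let $\rho_0=\rho^*$ be stationary. Then~\eqref{eq:A} holds automatically. The flow $\Phi_t$ of $v^*$ preserves $\rho^*$, so $U_t\phi=\phi\circ\Phi_t$ is a unitary group on $L^2(\rho^*)$ with skew-adjoint generator $L=v^*\cdot\nabla$. Define $H:\CC^p\to L^2(\rho^*)$ by $Hy=\sum_ay_ah_a$. For $\re\lambda>0$, define the $p\times p$ matrices
\[
\chi(\lambda)=H^*(\lambda+L)^{-1}H,\qquad S=\tfrac12(\chi+\chi^*)\succeq0,\qquad Z=S^{1/2}(I+\chi)^{-1}S^{1/2}.
\]
They have boundary values almost everywhere on the imaginary axis.

\begin{proposition}[Growth of the KL error]\label{prop:rate}
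In this setting, for each fixed $T$, the random variable $n\,\kl{\rho_T}{\rho^*}$ converges in distribution as $n\to\infty$ to a limit with mean
\[
\mathcal K(T)=\tfrac12\big\|e^{-T(L+HH^*)}-e^{-TL}\big\|_{\HS}^2 .
\]
Moreover,
\[
\lim_{T\to\infty}\frac{\mathcal K(T)}{T}=\Gamma:=\frac1\pi\int_\R\|Z(0^++i\omega)\|_{\HS}^2\,d\omega<\infty .
\]
The rate $\Gamma$ is positive if and only if some $h_a$ has a nonzero component in the absolutely continuous subspace of $L$.
\end{proposition}
The proof is in Appendix~\ref{app:rate}. The event that the scheme is undefined before time $T$ has vanishing probability and plays no role.

\paragraph{Equilibrium versus shear.}
Under detailed balance, $v^*=0$ and hence $\Gamma=0$. Now take $b=(\sin x_2,0)$ and $D=I$ on $\mathbb T^2$, for which $\rho^*$ is uniform and $h_a=\nabla\cdot f_a$. On the $k$th Fourier mode in $x_1$, the operator $L$ multiplies by $ik\sin x_2$. Its spectrum there is absolutely continuous for every $k\ne0$. Thus $\Gamma>0$ as soon as the model contains one field whose divergence depends on $x_1$.

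\paragraph{Why not enlarge the model?}
The criterion depends only on the span of the $h_a$, and it is preserved when that span grows. If the error accumulates for one linear model, it does so for every finite-dimensional smooth linear model containing it.

\section{A solvable example}
Proposition~\ref{prop:rate} sends $n\to\infty$ first, so it does not reach times of order $n$. We now study an equation for which all times are accessible. Write $x=(u,z)\in\CC\times\R\simeq\R^3$, fix $\varepsilon\in(0,1]$, and take
\begin{equation}\label{eq:example}
b(u,z)=(-u+i\varepsilon zu,\,-z),\qquad D=I,\qquad \rho_0=\gamma:=\mathsf N(0,I_3).
\end{equation}
This is a particle in a harmonic trap, stirred about the $z$-axis with angular velocity $\varepsilon z$. The field $v^*=(i\varepsilon zu,0)$ is divergence-free and tangent to spheres, so $\rho_t^*=\gamma$ for all $t$.

\subsection{Collapse of the samples}
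\paragraph{Setup.}
We use the Gaussian location model $s(x)=-x+\theta$ with $\theta\in\R^3$. Here $g=B=I$ and $h=-x$, so~\eqref{eq:A} holds with $\kappa=3$, and $\theta_t$ is the sample mean. The denoising loss used in~\cite{BV}, averaged over its noise, has the same minimizer at every noise level. We track
\[
\sigma_n^2(T)=\tfrac12\E\,\mu_T(|u|^2),
\]
which would equal $1$ for exact samples.

\begin{proposition}[Collapse]\label{prop:collapse}
Consider~\eqref{eq:ssbtm} for~\eqref{eq:example} with the location model and $n\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=.3in]
\item For all $T>0$ and $\varepsilon\in(0,1]$,
\[
\sigma_n^2(T)\asymp\min\Big(1,\sqrt{\frac{n}{\varepsilon^2T}}\Big).
\]
\item For $\varepsilon=1$ and all $T\ge1$,
\[
1-\sigma_n^2(T)\ \asymp\ \E\,\kl{\rho_T}{\gamma}\ \asymp\ \min(1,T/n).
\]
\end{enumerate}
\end{proposition}

\paragraph{Consequences.}
If $T/n\to\infty$, the sample average of $\min(1,|u|^2)$ tends to zero in probability, although its true value is $2(1-e^{-1/2})\approx0.79$. If $T/n\to0$, it converges to the true value by Proposition~\ref{prop:upper}. The horizon is therefore exactly of order $n$, and an arbitrarily weak current suffices for the collapse. Independent solutions of the stochastic differential equation, by contrast, are exact samples at all times. Proposition~\ref{prop:collapse} is proven in Appendix~\ref{app:collapse}.

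\subsection{A collapse that the diagnostics miss}
\paragraph{Setup.}
The natural response to a loss of variance is to fit the variance too. We take $\varepsilon=1$ and the four-parameter model
\begin{equation}\label{eq:scale}
s(u,z)=(-au,-z)+\theta,\qquad a\in\R,\quad\theta\in\R^3,
\end{equation}
which contains the true score at $(a,\theta)=(1,0)$.

\begin{proposition}[Hidden collapse]\label{prop:silent}
Consider~\eqref{eq:ssbtm} for~\eqref{eq:example} with $\varepsilon=1$ and the model~\eqref{eq:scale}. Fix $\tau\ge1$, set $T=\tau n$, and let $n\to\infty$. With probability tending to one the solution exists on $[0,T]$, and the following limits hold in probability.
\begin{enumerate}[label=(\alph*),leftmargin=.3in]
\item Uniformly on $[0,T]$, the parameters $(a_t,\theta_t)$ tend to $(1,0)$ and the estimated entropy production rate $\mu_t(\nabla\cdot v_t)$ tends to its true value $0$.
\item At time $T$, the sample mean tends to $0$ and the sample covariance to $I_3$.
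\end{enumerate}
Nevertheless, for an absolute constant $C$,
\begin{equation}\label{eq:silent}
\limsup_{n\to\infty}\E\,\mu_T\big(\min(1,|u|^2)\big)\le C\tau^{-1/4}.
\end{equation}
\end{proposition}

\paragraph{Consequences.}
For large $\tau$, nearly all samples lie close to the axis, and a small fraction carries the whole transverse variance. Agreement of the score, the covariance, and the entropy production rate with an analytical solution thus does not certify the samples. The proof is in Appendix~\ref{app:silent}.

\section{Outlook and conclusions}
For linear models that contain the true score and satisfy~\eqref{eq:A}, a number of samples proportional to the length of the time window is sufficient for sequential SBTM, and in general necessary. Our results do not cover trained nonlinear networks, inexact optimization, or time discretization. The general upper bound concerns the samples and the score at the samples. For the learned density at times growing with $n$, we have bounds only in the example.

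The example also suggests a remedy, analogous to stochastic velocity rescaling~\cite{BDP}. In the location model, add the \textit{same} increment $\sqrt{2/n}\,dW_t$ to every sample, with $W$ a standard Brownian motion in $\R^3$. The samples are then independent with law $\gamma$ at every time (Appendix~\ref{app:linear}). It would be useful to have a comparably cheap correction for neural networks.

\appendix
\numberwithin{equation}{section}

\section{Proof of the accuracy bound}\label{app:upper}
Constants in this appendix depend only on $K$ and $p$. Let $\mathbf X_t=(X_t^1,\dots,X_t^n)$ and $R_t=(\rho_t^*)^{\otimes n}$. Let $[0,\zeta)$ be the maximal interval on which the solution exists and $G_t\succ I/2$, with $\zeta=0$ if this fails initially.

\subsection{Comparison with independent samples}
\begin{lemma}\label{lem:master}
There is $C_1$ such that, with $\kappa_n=2\kappa+C_1/n$, for all $T\ge0$ and all measurable $F\ge0$ on $\Omega^n$,
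\[
\E\big[F(\mathbf X_T)\,e^{n\mathcal E_T/2}\,;\,\zeta>T\big]\le e^{\kappa_nT}\int_{\Omega^n}FR_T .
\]
\end{lemma}
\begin{proof}
On the open set $\{\zeta>T\}$, the map $\Psi_t:\mathbf X_0\mapsto\mathbf X_t$ is a diffeomorphism onto its image for $t\le T$. Define
\[
\ell_t=\log R_0(\mathbf X_0)-\log R_t(\mathbf X_t)-\log\det\nabla\Psi_t(\mathbf X_0).
\]
A change of variables gives $\E[F(\mathbf X_T)e^{-\ell_T};\zeta>T]\le\int FR_T$. It therefore suffices to show that $\ell_T\le\kappa_nT-n\mathcal E_T/2$.

Let $\mathbf v$ be the vector field~\eqref{eq:dyn} on $\Omega^n$. Liouville's formula gives $\dot\ell=-R^{-1}(\partial_tR+\nabla\cdot(R\mathbf v))$. The terms containing $v^*$ cancel $\partial_tR$, by~\eqref{eq:fpe}. Viewing $\theta$ as a function of the samples, we are left with
\[
\dot\ell=n\,\theta\cdot\mu(h)+\sum_{j,a}(Df_a)(X^j)\cdot\nabla_{X^j}\theta_a .
\]
The first term equals $-n\theta^\T G\theta$. Differentiating $G\theta=-\mu(h)$ yields
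\[
\nabla_{X^j}\theta_a=-\frac1n\sum_b(G^{-1})_{ab}\Big(\nabla h_b+\sum_c\theta_c\nabla g_{bc}\Big)(X^j).
\]
By~\eqref{eq:A} and $\|G^{-1}\|\le2$, the second term is at most
\[
\tr(G^{-1}\mu(B))+C|\theta|\le2\kappa+\tfrac n4|\theta|^2+C^2/n .
\]
Since $|\theta|^2\le2\theta^\T G\theta$, we get $\dot\ell\le\kappa_n-\frac n2\theta^\T G\theta$ with $C_1=C^2$. Integrate, using $\theta^\T G\theta=\mu(|s-s^*|_D^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
We first bound $\PP(\zeta\le T)$. Before $\zeta$ we have $|\theta|\le2\mu(|h|)$. Lemma~\ref{lem:master}, assumption~\eqref{eq:A}, and Cauchy-Schwarz then give $\E\int_0^{T\wedge\zeta}|\dot X_t^j|dt<\infty$. Hence, almost surely on $\{0<\zeta\le T\}$, the samples converge as $t\uparrow\zeta$. By maximality of $\zeta$, the least eigenvalue $\lambda_t$ of $G_t$ must then tend to $1/2$.

The function $\lambda_t$ is locally Lipschitz on $[0,\zeta)$, and
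\[
|\dot\lambda_t|\le\|\dot G_t\|\le\mu_t(\psi_t),\qquad \psi=|(\partial_t+v^*\cdot\nabla)g|+C|h|.
\]
If $\lambda_0>3/4$ and $\zeta\le T$, it follows that $\int_0^\zeta\mu_t(\psi_t)1_{\{\lambda_t\le3/4\}}dt\ge1/4$. Under $R_t$ the entries of $G$ are averages of bounded independent variables, and $G$ has mean $I$. Hoeffding's inequality gives $R_t(\lambda\le3/4)\le Ce^{-2c_0n}$ for some $c_0>0$. By Markov's inequality, Lemma~\ref{lem:master}, and Cauchy-Schwarz,
\begin{align*}
\PP(\zeta\le T)&\le Ce^{-2c_0n}+4\int_0^Te^{\kappa_nt}\|\psi_t\|_{L^2(\rho_t^*)}R_t(\lambda\le\tfrac34)^{1/2}dt\\
&\le C(1+T)e^{\kappa_nT-c_0n}.
\end{align*}
For $c$ small and $T\le cn$, this is at most $Ce^{-cn}$, and also $\kappa_nT\le2\kappa T+1$.

Now set $r=2(\kappa_nT+\log(1/\delta))/n$. Lemma~\ref{lem:master} with $F=1$ gives $\PP(\mathcal E_T>r,\zeta>T)\le\delta$. Next take for $F$ the indicator of $\{|\mu(\phi)-\int\phi\rho_T^*|^2>r\}$. Hoeffding's inequality gives $\int FR_T\le2e^{-nr/2}$, so this event meets $\{\zeta>T\}$ with probability at most $2\delta$. \qed

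\section{Proof of the growth rate}\label{app:rate}
We prove Proposition~\ref{prop:rate}. Write $V_t=U_{-t}$ and $M_t=e^{-t(L+HH^*)}$. The latter is a contraction semigroup, and
\begin{equation}\label{eq:duhamel}
M_t=V_t-\int_0^tV_{t-s}HH^*M_s\,ds .
\end{equation}

\subsection{Fluctuations of the parameters}
Fix $T$. The symbols $O_P$ and $o_P$ refer to $n\to\infty$. By Proposition~\ref{prop:upper}, the process $\vartheta^n=\sqrt n\,\theta$ is $O_P(1)$ in $L^2([0,T];\R^p)$. Let $X_t(\cdot)$ be the flow of $v_t$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:close}
\sup_{t\le T,\,x}\operatorname{dist}(X_t(x),\Phi_t(x))=O_P(n^{-1/2}).
\end{equation}
The maps $\Phi_t$, $t\le T$, preserve $\rho^*$ and are uniformly Lipschitz. Since $W_1(\mu_0,\rho^*)=o_P(1)$, we obtain $\sup_{t\le T}W_1(\mu_t,\rho^*)=o_P(1)$.

Differentiating $(U_{t-s}h_a)(X_s^j)$ in $s$ and averaging over $j$ gives
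\[
\mu_t(h_a)=\mu_0(U_th_a)+\int_0^t\sum_b\mu_s\big(-(Df_b)\cdot\nabla U_{t-s}h_a\big)\,\theta_{s,b}\,ds .
\]
The functions inside $\mu_s$ are uniformly Lipschitz. Integration by parts shows that their means under $\rho^*$ are $\int(U_{t-s}h_a)h_b\rho^*=(H^*V_{t-s}H)_{ab}$. Also $\mu_t(h)=-G_t\theta_t$, with $G_t=I+o_P(1)$ uniformly in $t$. Therefore, in $L^2([0,T];\R^p)$,
\[
(I+\mathcal C)\vartheta^n=-N^n+o_P(1),
\]
where $N_t^n=\sqrt n\,\mu_0(U_th)$ and $(\mathcal C\vartheta)_t=\int_0^tH^*V_{t-s}H\vartheta_s\,ds$. As $\mathcal C$ is a Volterra operator with bounded kernel, $I+\mathcal C$ has a bounded inverse.

Each $h_a$ has mean zero, so the central limit theorem in Hilbert space applies to $N^n$. Comparing covariances, its limit is $\sum_k\xi_kH^*V_te_k$, where $(e_k)$ is a real orthonormal basis of $L^2(\rho^*)$ and the $\xi_k$ are independent standard normals. By~\eqref{eq:duhamel}, the operator $(I+\mathcal C)^{-1}$ maps $t\mapsto H^*V_te_k$ to $t\mapsto H^*M_te_k$. Hence $\vartheta^n$ converges in distribution to $\vartheta_t=-\sum_k\xi_kH^*M_te_k$.

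\subsection{The KL divergence}
Let $\ell(x)=\log(\rho_T/\rho^*)(X_T(x))$. Since $\nabla\cdot(\rho^*v_t)=-\rho^*h\cdot\theta_t$, we have
\[
\ell(x)=\int_0^Th(X_t(x))\cdot\theta_t\,dt ,
\]
and so $\sup|\ell|=O_P(n^{-1/2})$. Because $\int e^{-\ell}\rho^*=1$,
\[
\kl{\rho_T}{\rho^*}=\int\ell\rho^*=\int(\ell-1+e^{-\ell})\rho^*=\tfrac12\|\ell\|^2_{L^2(\rho^*)}+O_P(n^{-3/2}).
\]
By~\eqref{eq:close}, $\sqrt n\,\ell=\int_0^TU_tH\vartheta_t^ndt+o_P(1)$ uniformly. Applying the unitary $V_T$ and using~\eqref{eq:duhamel}, we find that $n\,\kl{\rho_T}{\rho^*}$ converges in distribution to
\[
\frac12\Big\|\int_0^TV_{T-t}H\vartheta_t\,dt\Big\|^2=\frac12\Big\|\sum_k\xi_k(M_T-V_T)e_k\Big\|^2 .
\]
The mean of this variable is $\mathcal K(T)$.

\subsection{Large times}
Set $Y_T=U_TM_T-I=-\int_0^TU_tHH^*M_t\,dt$. It has operator norm at most $2$ and is Lipschitz in $T$ for the trace norm, with constant $\tr HH^*$. Hence $\mathcal K=\frac12\|Y\|_{\HS}^2$ is Lipschitz with constant $2\tr HH^*$, and $\mathcal K(0)=0$.

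Let $\lambda=\eta+i\omega$ with $\eta>0$, and let $R=(\lambda+L)^{-1}$. By~\eqref{eq:duhamel}, the Laplace transform of $M_T-V_T$ is $-RH(I+\chi)^{-1}H^*R$. Skew-adjointness gives $R^*R=RR^*=(R+R^*)/(2\eta)$, and so $H^*R^*RH=H^*RR^*H=S/\eta$. The Laplace transform thus has Hilbert-Schmidt norm $\|Z\|_{\HS}/\eta$. Plancherel's theorem yields
\begin{equation}\label{eq:abel}
4\eta^2\int_0^\infty e^{-2\eta T}\mathcal K(T)\,dT=\frac1\pi\int_\R\|Z(\eta+i\omega)\|_{\HS}^2\,d\omega .
\end{equation}

We now let $\eta\downarrow0$. For $y\in\CC^p$, put $q=(I+\chi)^{-1}S^{1/2}y$, so that $Zy=S^{1/2}q$. Taking the real part of $q^*(I+\chi)q$ gives
\begin{equation}\label{eq:accretive}
|q|^2+|Zy|^2=\re\big((Zy)^*y\big).
\end{equation}
Hence $\|Z\|\le1$. Since $\|(I+\chi)^{-1}\|\le1$, we also have $\|Z\|\le\|S\|$. Thus $\|Z\|_{\HS}^2\le p\min(1,\tr S)$. If $\nu$ is the sum of the spectral measures of the $h_a$ for the self-adjoint operator $iL$, then
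\[
\tr S(\eta+i\omega)=\int\frac{\eta\,\nu(d\omega')}{\eta^2+(\omega-\omega')^2}.
\]
Consequently $\int_{|\omega|>2r}\tr S\,d\omega\le\pi\nu(|\omega'|>r)+2\eta\,\nu(\R)/r$, and the tails of the integral in~\eqref{eq:abel} are small uniformly in $\eta\le1$.

We use two standard facts \cite[Chapter~11]{Simon}. The Borel transform of a finite measure has finite boundary values almost everywhere. The Poisson integral above converges almost everywhere to $\pi$ times the density of $\nu_{\rm ac}$. By bounded convergence on compact sets and the tail estimate, \eqref{eq:abel} tends to $\Gamma<\infty$. Identity~\eqref{eq:accretive} persists at the boundary. There $Z=0$ forces $q=0$ for all $y$, so $Z=0$ if and only if $S=0$. Hence $\Gamma>0$ if and only if $\nu_{\rm ac}\neq0$.

Finally, the functions $t\mapsto\mathcal K(rt)/r$ are uniformly Lipschitz and vanish at zero. By~\eqref{eq:abel}, any locally uniform limit as $r\to\infty$ has the same Laplace transform as $t\mapsto\Gamma t$, and so equals it. Arzel\`a-Ascoli gives $\mathcal K(r)/r\to\Gamma$. \qed

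\section{Details for the solvable example}
Constants in this appendix are absolute. For $y\in\CC^n$ we write $\av y=\frac1n\sum_jy_j$, and $P$ is the orthogonal projection $Py=\av y\one$. The samples are $X_t^j=(u_j(t),z_j(t))$.

\subsection{Reduction to a linear system}\label{app:linear}
For the location model, \eqref{eq:dyn} reads
\[
\dot u_j=i\varepsilon z_ju_j-\av u,\qquad\dot z_j=-\av z .
\]
Thus $z_j(t)=z_j(0)-\beta_t$ with $\beta_t=\av{z(0)}(1-e^{-t})$. Set $\alpha_t=\varepsilon\int_0^t\beta_sds$, $w=e^{i\alpha_t}u$, and $\omega_j=\varepsilon z_j(0)$. Then
\begin{equation}\label{eq:lin}
\dot w=Aw,\qquad A=i\operatorname{diag}(\omega)-P .
\end{equation}
The $\omega_j$ are almost surely distinct. The vector $w(0)$ is independent of them and is circular complex Gaussian with covariance $2I$. In particular,
\begin{equation}\label{eq:sigma}
\sigma_n^2(t)=\tfrac1n\E\|e^{tA}\|_{\HS}^2=\E\,q_1(t),\qquad q_j(t):=|e^{tA^*}e_j|^2=\tfrac12\E\big[|w_j(t)|^2\,\big|\,\omega\big].
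\end{equation}
Since $A+A^*=-2P$, both $e^{tA}$ and $e^{tA^*}$ are contraction semigroups, and every solution of~\eqref{eq:lin} satisfies
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}|w|^2=-2n|\av w|^2 .
\end{equation}
Moreover, if $\dot\Delta=A\Delta+\varphi$ with $P\varphi=\varphi$, then
\begin{equation}\label{eq:forced}
\tfrac{d}{dt}|\Delta|^2=-2|P\Delta|^2+2\re(\varphi^*P\Delta)\le\tfrac12|\varphi|^2 .
\end{equation}

These formulas also justify the remedy in the conclusion. With the common noise added, $\av z$ is a stationary Ornstein-Uhlenbeck process and $z-Pz$ is constant, so $z$ remains standard Gaussian. Given the path of $z$, the vector $u$ is centered circular Gaussian. Its covariance solves $\dot\Sigma=A_t\Sigma+\Sigma A_t^*+4P$, where $A_t=i\varepsilon\operatorname{diag}(z(t))-P$. This gives $\Sigma=2I$ at all times.

\subsection{Two bounds on the decay}
The first bound comes from an explicit Lyapunov function for a single sample.
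\begin{lemma}\label{lem:up}
For $k\ne1$ let $a_k=(\omega_k-\omega_1)^{-1}$, and define
\[
I_1=\frac1{2n}\Big(n^2+\Big(\sum_{k\ne1}a_k\Big)^2+3\sum_{k\ne1}a_k^2\Big).
\]
For all $t>0$, we have $q_1(t)\le\min(1,I_1/t)$ and $\E\min(1,I_1/t)\le C\sqrt{n/(\varepsilon^2t)}$.
\end{lemma}
\begin{proof}
Fix $\omega$. Multiplying $w$ by $e^{-i\omega_1t}$, we may assume $\omega_1=0$ for the first claim. With sums over $k\ne1$, set
\[
y_k=a_k(w_k-w_1),\qquad Y=inw_1+\sum y_k,\qquad F=|Y|^2+\sum|y_k|^2 .
\]
By~\eqref{eq:lin}, $\dot y_k=iw_k$ and $\dot w_1=-\av w$, so $\dot Y=-iw_1$. Since $w_k-w_1$ is a real multiple of $y_k$, we have $\re(\overline{y_k}\,iw_k)=\re(\overline{y_k}\,iw_1)$. Therefore
\[
\dot F=2\re\Big(\overline{\big(\textstyle\sum y_k-Y\big)}\;iw_1\Big)=-2n|w_1|^2 ,
\]
and $\int_0^\infty|w_1|^2dt\le F(0)/(2n)$. Expanding in the independent coordinates of $w(0)$ gives $\E[F(0)\,|\,\omega]=4nI_1$. Hence $\int_0^\infty q_1dt\le I_1$. As $q_1$ is nonincreasing and $q_1(0)=1$, the first claim follows.

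For the second, we use Boole's identity~\cite{Loomis}: the set of $x\in\R$ with $|\sum_{k\ne1}(\omega_k-x)^{-1}|>r$ has Lebesgue measure $2(n-1)/r$. The density of each $\omega_j$ is at most $1/\varepsilon$, so
\[
\PP\Big(\Big|\sum a_k\Big|>r\Big)\le\frac{2n}{\varepsilon r},\qquad
\PP\Big(\sum a_k^2>r^2\Big)\le\sum\E\min\Big(1,\frac{a_k^2}{r^2}\Big)\le\frac{4n}{\varepsilon r}.
\]
For $y\ge1$, the event $I_1>yn/\varepsilon^2$ implies $(\sum a_k)^2+3\sum a_k^2>yn^2/\varepsilon^2$. It thus has probability at most $Cy^{-1/2}$, a bound that is trivial for $y<1$. Insert this in $\E\min(1,I_1/t)=\int_0^1\PP(I_1>xt)\,dx$.
\end{proof}

The second bound says that pairs of samples with close frequencies cool slowly.
\begin{lemma}\label{lem:low}
Let $J_t$ be the number of gaps of length at most $2/\sqrt{nt}$ between consecutive points of $\{\omega_1,\dots,\omega_n\}$. For $n\ge2$ and $t>0$,
\[
\|e^{tA}\|_{\HS}^2\ge\tfrac14J_t,\qquad \E J_t\ge cn\min\big(1,\sqrt{n/(\varepsilon^2t)}\big),\qquad\operatorname{Var}J_t\le Cn .
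\]
\end{lemma}
\begin{proof}
Each gap contains a zero $E$ of $\sum_k(\omega_k-E)^{-1}$. Associate with it the vector $y$ with entries $y_k=(\omega_k-E)^{-1}$. By partial fractions, the vectors of different gaps are orthogonal. If the gap has length $l$, its two endpoints alone give $|y|^2\ge8/l^2$.

We have $Py=0$ and $(A-iE)y=i\one$. So $\Delta=e^{tA}y-e^{iEt}y$ solves $\dot\Delta=A\Delta+ie^{iEt}\one$ with $\Delta(0)=0$. By~\eqref{eq:forced}, $|\Delta|^2\le nt/2$. When $l\le2/\sqrt{nt}$, this is at most $|y|^2/4$, and hence $|e^{tA}y|\ge|y|/2$. Summing over the normalized vectors proves the first claim.

Let $\eta=\min(1,2/(\varepsilon\sqrt{nt}))$. Then $\E J_t$ is at least $n$ times the probability that $z_1(0)\in[-1,0]$ and that some other $z_k(0)$ lies in $(z_1(0),z_1(0)+\eta]$. The standard normal density exceeds $1/5$ on $[-1,1]$. This probability is therefore at least $\frac15(1-(1-\eta/5)^{n-1})\ge c\min(1,n\eta)$, which gives the second claim. Moving one $\omega_j$ changes $J_t$ by at most $4$, so the Efron-Stein inequality gives the third.
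\end{proof}

\subsection{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}
Part (a) follows from~\eqref{eq:sigma} and the two lemmas.

For (b), let $\varepsilon=1$, $m(t)=\av{w(t)}$, and $\varrho=\min(1,T/n)$. Note that $\varrho\ge1/n$. By~\eqref{eq:energy},
\begin{equation}\label{eq:deficit}
1-\sigma_n^2(T)=\int_0^T\E|m(t)|^2dt,\qquad \E|m(t)|^2=\frac2{n^2}\E|e^{tA^*}\one|^2\le\frac2n .
\end{equation}
The integrand is nonincreasing, so $1-\sigma_n^2$ is increasing and concave. By (a), it is at least $1/2$ at time $C_0n$ for some $C_0\ge1$. Hence $\varrho/(2C_0)\le1-\sigma_n^2(T)\le2\varrho$.

To compute the learned density, let $\hat m(z)=\int_0^Te^{-izt}m(t)\,dt$. Solving the linear equation for an arbitrary initial point shows that the flow map of $v_t$ is
\[
X_T(u,z)=\big(e^{i(zT-\alpha_T)}(u-\hat m(z)),\ z-\beta_T\big).
\]
With $\gamma_1$ the standard normal density on $\R$, the chain rule for relative entropy gives
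\begin{equation}\label{eq:klexact}
\kl{\rho_T}{\gamma}=\frac12\beta_T^2+\frac12\int_\R|\hat m(z)|^2\gamma_1(z)\,dz .
\end{equation}
By Plancherel's theorem and~\eqref{eq:deficit}, $\E\int|\hat m|^2dz=2\pi(1-\sigma_n^2(T))\asymp\varrho$. Together with $\E\beta_T^2\le1/n$, this proves the upper bound.

For the lower bound, we show that $\hat m$ is concentrated on bounded $z$. Writing $\dot m=\av{Ae^{tA}w(0)}$ gives
\begin{equation}\label{eq:mdot}
\E|\dot m(t)|^2\le\frac{2}{n^2}\E|A^*\one|^2=\frac4n .
\end{equation}
Applying~\eqref{eq:energy} to the solution $Aw(t)$ also gives $\E\int_0^\infty|\dot m|^2dt\le\frac1n\E\|A\|_{\HS}^2\le2$. Thus $\E\int_0^T|\dot m|^2dt\le4\varrho$. Integration by parts yields
\[
iz\,\hat m(z)=m(0)-e^{-izT}m(T)+\int_0^Te^{-izt}\dot m(t)\,dt .
\]
For $r\ge1$ it follows that $\E\int_{|z|>r}|\hat m|^2dz\le C/(nr)+C\varrho/r^2\le 2C\varrho/r$. For a large absolute constant $r$, the interval $[-r,r]$ therefore carries at least half of $\E\int|\hat m|^2dz$. Since $\gamma_1$ is bounded below there, \eqref{eq:klexact} gives the lower bound. \qed

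\subsection{Proof of Proposition~\ref{prop:silent}}\label{app:silent}
Let $e_t=|u(t)|^2/(2n)$. The minimizer of the loss over~\eqref{eq:scale} is
\[
a^{-1}=e-\tfrac12|\av u|^2,\qquad\theta=(a\av u,\av z).
\]
The $z_j$ evolve as before, and $\dot u_j=iz_ju_j-u_j+a(u_j-\av u)$. This gives $\dot e=2-2e$, so $|e_t-1|\le|e_0-1|$. The solution continues as long as $a$ stays bounded. Write $u=e^{-i\alpha_t}r_ty$ with $r_t=\exp\int_0^t(a_s-1)ds$. Then
\begin{equation}\label{eq:y}
\dot y=Ay-(a-1)Py,\qquad\tfrac{d}{dt}|y|^2=-2a|Py|^2,\qquad r^2=2ne/|y|^2 .
\end{equation}
We compare $y$ with $w=e^{tA}u(0)$, and again write $m=\av w$.

\paragraph{A likely event.}
Let $\delta=n^{-1/5}$. We claim that, for some $c_1>0$ and with probability tending to one,
\begin{equation}\label{eq:event}
|e_0-1|+|\av{z(0)}|\le\delta,\qquad\sup_{t\le T}|m(t)|\le\delta,\qquad\inf_{t\le T}|w(t)|^2\ge\frac{c_1n}{\sqrt\tau}.
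\end{equation}
The first bound follows from Chebyshev's inequality. For the second, $m(t)$ is conditionally Gaussian with variance at most $2/n$. By~\eqref{eq:mdot} and Cauchy-Schwarz,
\[
\E\sup_{t\le T}|m|^4\le\E|m(0)|^4+4\int_0^T\E\big[|m|^3|\dot m|\big]dt\le C\tau/n=o(\delta^4).
\]
For the third, the infimum is attained at $T$. Given $\omega$, the variable $|w(T)|^2$ has mean $2\|e^{TA}\|_{\HS}^2\ge J_T/2$ and variance at most $4n$. Lemma~\ref{lem:low} and Chebyshev's inequality give the claim. From now on we work on~\eqref{eq:event}, with $n$ large in terms of $\tau$.

\paragraph{The parameters.}
Initially $|a-1|\le2\delta$. Suppose that $|a-1|\le3\delta$ on $[0,t]$ for some $t\le T$. Then~\eqref{eq:y} gives $\int_0^t|Py|^2\le|u(0)|^2\le4n$. Applying~\eqref{eq:forced} to $y-w$ gives the first bound below, and the second then follows from~\eqref{eq:y} and~\eqref{eq:event}:
\begin{equation}\label{eq:boot}
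|y-w|\le5\delta\sqrt n,\qquad r^2\le C\sqrt\tau .
\end{equation}
Hence $|\av u|\le6r\delta$ and $|a^{-1}-1|\le\delta+C\sqrt\tau\,\delta^2$. For large $n$ this improves the hypothesis to $|a-1|\le2\delta$. By continuity, the solution exists on $[0,T]$ and all these bounds hold there. Since $\nabla\cdot v_t=2(a_t-1)$, part (a) follows.

\paragraph{The moments.}
We already know that the sample mean tends to zero and that $\mu_T(|u|^2)\to2$. The law of large numbers gives $\mu_T(z^2)\to1$. It remains to show that $\mu_T(u^2)$ and $\mu_T(zu)$ tend to zero. By~\eqref{eq:boot} and $|\beta_T|\le\delta$, it suffices to treat $\frac1n\sum_jw_j^2$ and $\frac1n\sum_j\omega_jw_j$. Given $\omega$, the vector $w(T)$ is circular Gaussian with covariance $\Sigma\preceq2I$. By Wick's formula, the conditional second moments of these two averages are at most $2\|\Sigma\|_{\HS}^2/n^2\le8/n$ and $2|\omega|^2/n^2$, respectively. This proves (b).

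\paragraph{The collapse.}
By~\eqref{eq:boot},
\[
\mu_T\big(\min(1,|u|^2)\big)\le\frac1n\sum_j\min\big(1,C\sqrt\tau\,|w_j(T)|^2\big)+C\sqrt\tau\,\delta^2 .
\]
The left side is at most one, so the complement of~\eqref{eq:event} contributes $o(1)$ to its expectation. Apply Jensen's inequality conditionally on $\omega$, and then Lemma~\ref{lem:up}. The first term on the right has expectation at most
\[
\E\min\big(1,2C\sqrt\tau\,q_1(T)\big)\le\E\min\Big(1,\frac{2CI_1}{n\sqrt\tau}\Big)\le C'\tau^{-1/4}.
\]
This is~\eqref{eq:silent}. \qed

\end{document}
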